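\documentclass{IEEEtran}

\usepackage{algorithm}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Throughput Optimal Overlay Routing over Unknown Universally Stable Underlays Using Acknowledgments and a Shared Alarm Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study dynamic routing in an overlay whose tunnels cross a legacy underlay with fixed routes and no traffic of its own. Rai, Singh and Modiano proved that a central controller who knows the underlay can achieve the throughput region if the underlay's forwarding rule is universally stable. They also proposed a distributed policy, OORP, and analyzed it in an approximate model of the queues. We show that on the actual queues OORP can be unstable at arbitrarily low load under a universally stable rule.

We then give a distributed policy that is throughput optimal for i.i.d.\ arrivals of finite variance under every universally stable rule, and under FIFO. It does not know the underlay's routes, capacities or forwarding rule. Besides overlay data, it uses a common clock, a bound on tunnel length, end-to-end acknowledgments and a shared one-bit alarm. A version with tuned parameters has an explicit backlog bound on every arrival sample path. The alarm can be relayed along the tunnels if the overlay is connected, and can otherwise be obtained from the queue sums that OORP uses. When neither is possible, there are networks with $n$ tunnels on which no policy guarantees more than an $O(1/\log n)$ fraction of the region.
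\end{abstract}

\section{Introduction}

Backpressure routing \cite{tassiulas} is throughput optimal\footnote{We call a policy throughput optimal if it keeps the time-average expected backlog finite for all i.i.d.\ arrivals that have finite variance and a mean strictly inside the throughput region.} when every node runs it. Deployed networks contain many devices that cannot do so. The overlay architecture of \cite{jones} therefore upgrades only a few nodes and joins them by tunnels through the legacy devices. The overlay decides what enters each tunnel. It usually does not know which tunnels share a link, how fast that link is, or in what order it serves packets.

In \cite{paschos}, a threshold policy is shown to be throughput optimal when the tunnels do not overlap. Overlapping tunnels are treated by Rai, Singh and Modiano \cite{rai}, who assume that the forwarding rule is universally stable \cite{andrews}. Their Theorem 1 proves that a centralized policy with long enough frames stabilizes the network. That policy needs the underlay topology and capacities. Their distributed Optimal Overlay Routing Policy (OORP) uses the sum of the queue-lengths along each tunnel instead. It is supported by their Theorem 2, which concerns an approximation of the queue dynamics.

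Later work allows more general underlay behavior, but needs a view into the underlay. The algorithms of \cite{liang} observe the underlay's actions or queues. The algorithm of \cite{liu} works from estimates of the underlay backlogs and keeps virtual queues for the underlay nodes, so it needs the topology. Another approach is to infer the shared links from measurements \cite{topology,huang}. We are not aware of an earlier policy that is proved throughput optimal for all universally stable underlays of unknown topology.

In this paper, we first show that OORP is not such a policy (Theorem \ref{thm:oorp}). We then construct one for the fixed-route model of \cite{rai} without background traffic. It uses acknowledgments, a common clock, a bound on tunnel length, and an alarm that tells all overlay nodes whether any of them has seen congestion. Our main result, Theorem \ref{thm:main}, strengthens Theorem 1 of \cite{rai} in three ways. It needs no central controller and no knowledge of the underlay's routes or capacities. It replaces universal stability by a weaker condition that FIFO also satisfies. It holds for arbitrary arrival sequences, with a bound that is linear in the frame length and polynomial in the other parameters. As in \cite{rai}, the frames must be long enough, and Theorem \ref{thm:free} removes this tuning for i.i.d.\ arrivals. Theorem \ref{thm:lower} shows that the alarm cannot simply be omitted.

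The difficulty is that an unknown forwarding rule can delay the wrong packets. A tunnel that overloads a link may see no delay, while a tunnel that avoids the link suffers from the resulting bursts. Hence we do not use delays or queue-lengths as prices. We only ask whether an entire rate vector gets through. If it does not, a short search finds a set of tunnels that nearly fills one link, and those tunnels slow down.

Several ingredients are borrowed. Optimization from membership queries is classical \cite{gls}, and our search adapts the deletion filter of \cite{chinneck} to tests that are unreliable near capacity. The rate update resembles that of \cite{kar} and is analyzed as in \cite{zinkevich}. Dummy packets and a cap on packets in flight are used in \cite{paschos}. The drift arguments follow \cite{neely}. Our counterexample alternates between two halves of a network as in \cite{rybko}, and our impossibility proof uses the halving adversary of \cite{azar}.

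Section II gives the model, and Section III presents the counterexample to OORP. Section IV develops the policy and proves the main theorem. Section V removes the tuning. Section VI shows how to obtain the alarm and what is lost without it.

\section{Model}

The network is a directed graph in which link $e$ has integer capacity $c_e\ge1$. Time is slotted, and time $t$ means the start of slot $t$. A packet that is transmitted or arrives externally in slot $t$ joins its next queue at time $t+1$.

\subsection{Overlay}

There are $n$ tunnels. Tunnel $l$ is a simple path of at most $d$ links from an overlay node $l^-$ to an overlay node $l^+$, and its interior nodes belong to the underlay. A direct overlay link counts as a tunnel. Let $\bar c_l$ be the capacity of the first link of $l$, and let $\Gamma=\sum_l\bar c_l\ge n$. For a vector $x$ of tunnel rates, write $x(e)=\sum_{l\ni e}x_l$. The feasible rates are
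$$P=\{x\ge0:\ x(e)\le c_e\ \text{for all }e\}.$$

Each commodity $k$ has a destination. Every other overlay node $i$ that can reach this destination keeps a queue of length $Q_i^k$. Let $N$ be the number of these queues. Commodity $k$ may use any tunnel that leads from one of its queues to another or to its destination. The throughput region $\Lambda$ consists of the vectors $\lambda\ge0$ for which there are flows $f_l^k\ge0$ on these tunnels with $(\sum_kf_l^k)_l\in P$ and
\begin{equation}
\sum_{l:\,l^-=i}f_l^k-\sum_{l:\,l^+=i}f_l^k\ge\lambda_i^k
\quad\text{for every queue }(i,k). \label{eq:flow}
\end{equation}
No policy can support rates outside $\Lambda$. Summing (\ref{eq:flow}) gives $\sum_{i,k}\lambda_i^k\le\Gamma$. Let $\Lambda_\epsilon=\{\lambda\ge0:\lambda+\epsilon\mathbf 1\in\Lambda\}$. A vector is strictly inside $\Lambda$ if it lies in $\Lambda_\epsilon$ for some $\epsilon>0$.

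Let $Z(t)$ be the number of data packets in the network. A policy may also send dummy packets, which use capacity and are discarded at the end of their tunnel. The network is \emph{strongly stable} if the time average of the expected number of all packets is bounded.

The overlay nodes share a clock. They know $d$, $\Gamma$, the capacities of their own links, and the overlay graph with its nodes and tunnels numbered. As in backpressure routing, the two ends of a tunnel can exchange control messages at no cost. In particular, every delivery is acknowledged at once.

\subsection{Underlay}

An injected packet joins a FIFO output buffer on the first link of its tunnel and can be transmitted in the same slot. It is \emph{in flight} until it reaches $l^+$. We say that the underlay is \emph{empty} if no packet is in flight. The underlay starts empty and carries only the overlay's packets.

Every link is work-conserving: if it holds $Q_e$ packets, it transmits $\min(c_e,Q_e)$ of them. An underlay link chooses them by an unknown rule that depends on the packets in its queue, including their routes and histories. Without new injections, $m$ packets in flight are therefore delivered within $dm$ slots.

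Following \cite{andrews}, \emph{universal stability} gives a constant $B(\delta,b)$ for every $\delta>0$ and $b\ge0$ with the following property. Suppose that, for every link $e$, at most $(c_e-\delta)s+b$ packets enter the tunnels through $e$ in any $s$ consecutive slots. Then, starting from an empty underlay, at most $B(\delta,b)$ packets are ever in flight.\footnote{Under such traffic the output buffers stay bounded, so they only increase the burst seen by the underlay by a constant.} Longest-in-system (LIS) and nearest-to-source (NTS) are universally stable, but FIFO is not \cite{andrews}.

We need stability only for constant rates. To \emph{pace} a vector $x$ for $T$ slots is to inject $\lfloor x_l(s+1)\rfloor-\lfloor x_ls\rfloor$ packets into each tunnel $l$ in the $s$th slot, $0\le s<T$. Call the underlay \emph{weakly stable} if for all $\delta,\theta>0$ there is a $T_0(\delta,\theta)$ with the following property. Whenever $T\ge T_0(\delta,\theta)$ and $x(e)\le c_e-\delta$ for all $e$, pacing $x$ into an empty underlay for $T$ slots never puts more than $\theta T$ packets in flight.

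\begin{lemma}\label{lem:weak}
A universally stable underlay is weakly stable with $T_0(\delta,\theta)=B(\delta,n)/\theta$. Every FIFO underlay is weakly stable.
\end{lemma}
\begin{proof}
Pacing injects at most $x_ls+1$ packets into tunnel $l$ in any $s$ consecutive slots, which gives the first claim. The second is deduced from a theorem of Bramson in Appendix B.
\end{proof}

\section{Background}

OORP \cite{rai} defines the \emph{price} of tunnel $l$ as the sum of $Q_e$ over all links of $l$ except the first. The weight of commodity $k$ on $l$ is $Q^k_{l^-}-Q^k_{l^+}$ minus this price, where the backlog at a destination is zero. In every slot, each link leaving an overlay node selects a tunnel and commodity of largest weight. If that weight is positive, it sends as many packets as its capacity and the backlog allow.

Theorem 2 of \cite{rai} studies a recursion in which the flow reaching a link in a slot is at most the flow injected into its tunnels in that same slot. Actual queues need not behave in this way, because a queue can store packets and release them much later. The next result shows that the difference matters.

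\begin{theorem}\label{thm:oorp}
For every $\lambda\in(0,1/2]$ there is a network with an LIS underlay and tunnels of length $O(1/\lambda)$ that has the following properties. The vector giving rate $1$ to every source lies in $\Lambda$. Yet with independent Bernoulli arrivals of rate $\lambda$ at the sources, an initially empty underlay and a suitable finite initial overlay backlog, $Z(t)$ grows linearly under OORP with probability at least $1/2$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The network has two sides, and each source has a short tunnel and a long one. A stream of old packets from one side blocks both tunnels of every source on the other side. The two prices rise together, so each blocked source puts about a third of its arrivals into its long tunnel. When the stream ends, all these packets merge into a much longer stream, which blocks the first side in turn.

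\section{Distributed Solution}

In this section and the next, we assume a \emph{signaling procedure} by which every overlay node learns whether any node has raised an alarm. It lasts $4n^2d$ slots, uses at most $n$ dummy packets at a time, and begins and ends with an empty underlay. Section VI gives two implementations.

Fix $\epsilon\in(0,1]$ with $\Lambda_\epsilon\neq\emptyset$, and set
$$\alpha=\frac{\epsilon}{32\Gamma},\qquad \delta=\frac{\alpha}{4n}.$$
Throughout this section the underlay is weakly stable, and $T$ is an integer with
\begin{equation}
T\ge\max\left\{T_0\!\left(\delta,\frac{\delta}{nd}\right),\ \frac{4n^2d}{\delta}\right\}. \label{eq:T}
\end{equation}

\subsection{Testing a rate vector}

A \emph{test} of a vector $x\ge0$ occupies one \emph{frame} of $T+2\lfloor\delta T\rfloor$ slots and starts from an empty underlay. In the first $T$ slots the nodes pace $x$. If an injection would put more than $H=\lfloor\delta T/(nd)\rfloor$ packets in flight in some tunnel, that tunnel stops injecting and its first node raises an alarm. The nodes then wait for $\lfloor\delta T\rfloor$ slots, and they use the remaining slots for signaling. The test \emph{fails} if there is an alarm and \emph{passes} otherwise.

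At most $nH\le\delta T$ packets are in flight during pacing. Since $ndH\le\lfloor\delta T\rfloor$, they are all delivered during the wait. These two facts do not depend on weak stability.

\begin{lemma}\label{lem:test}
If the test of $x$ fails, then $x(e)>(1-\delta)c_e$ for some link $e$. If it passes, then $x(e)\le(1+2\delta)c_e$ for every link $e$.
\end{lemma}
\begin{proof}
Suppose that $x(e)\le(1-\delta)c_e\le c_e-\delta$ for all $e$. By (\ref{eq:T}), uninterrupted pacing never has more than $H$ packets in flight. So no tunnel stops, and the test passes.

If the test passes, at least $x(e)T-n$ packets cross $e$ within $(1+\delta)T$ slots. Hence $x(e)\le(1+\delta)c_e+n/T\le(1+2\delta)c_e$.
\end{proof}

\subsection{Finding the responsible tunnels}

Between the two thresholds of Lemma \ref{lem:test}, the outcome of a test is arbitrary and need not be monotone in $x$. We handle this by raising the rates slightly whenever we try to delete a tunnel. Let $x_S$ denote $x$ with the coordinates outside $S$ set to zero.

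Suppose that the test of $x$ has failed. The \emph{search} starts with $S=\{1,\dots,n\}$ and $s=1$. It tests the vectors
$$(1+4\delta)\,s\,x_{S\setminus\{l\}},\qquad l\in S,$$
in order. At the first failure it removes that $l$ from $S$, multiplies $s$ by $1+4\delta$, and starts over with the new $S$ and $s$. If all the tests pass, it returns $S$. The alarm bits determine $S$ and $s$, so each node needs to know only its own coordinates of $x$.

\begin{lemma}\label{lem:search}
The search uses at most $n^2$ tests. There is a link $e$ that lies on every tunnel of the returned set $S$ and satisfies
$$\sum_{l\in S}x_l\ge(1-\alpha)c_e.$$
\end{lemma}
\begin{proof}
The zero vector always passes, so there are at most $n-1$ removals and at most $n(n+1)/2$ tests. For the final $S$ and $s$, the vector $sx_S$ has failed a test. By Lemma \ref{lem:test}, some link $e$ has $sx_S(e)>(1-\delta)c_e$. If a tunnel $l\in S$ avoided $e$, we would have
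$$(1+4\delta)s\,x_{S\setminus\{l\}}(e)>(1+4\delta)(1-\delta)c_e\ge(1+2\delta)c_e.$$
This is impossible because that vector passed. Hence all tunnels of $S$ cross $e$, and
$$\sum_{l\in S}x_l>\frac{(1-\delta)c_e}{(1+4\delta)^{n-1}}\ge(1-4n\delta)c_e=(1-\alpha)c_e.$$
\end{proof}

\subsection{The routing policy}

Define the step sizes and the number of rounds by
$$\mu=\frac{\alpha}{n},\qquad \eta=\frac{\alpha^3}{3n^3\Gamma},\qquad M=\left\lceil\frac{\Gamma}{\alpha\eta}\right\rceil.$$
An \emph{epoch} consists of $M+\lfloor\alpha M\rfloor$ frames. Let $W$ be its length in slots, and let $V=10\Gamma^2W/\epsilon$. The policy is given in Algorithm \ref{alg:tarp}.

\begin{algorithm}[ht]
\caption{Test and Adjust Routing Policy (TARP)}
\label{alg:tarp}
At the start of an epoch, let $g_i^k=\min(Q_i^k/V,1)$, with $g_i^k=0$ at the destination of $k$. For each tunnel $l$, node $l^-$ picks a commodity $k(l)$ that maximizes $g^k_{l^-}-g^k_{l^+}$ among those that may use $l$. It sets $w_l$ to this maximum if it is positive, and to $0$ otherwise. It also sets $x_l=0$.

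The nodes then perform $M$ rounds:
\begin{enumerate}
\item Test $x$. Tunnel $l$ carries packets of commodity $k(l)$ if $w_l>0$ and such packets are available, and dummy packets otherwise.
\item If the test fails, run the search with dummy packets to obtain $S$. Otherwise let $S=\emptyset$.
\item Replace each $x_l$ by $x_l+\eta w_l-\mu\mathbf 1\{l\in S\}$, clipped to $[0,\bar c_l]$.
\end{enumerate}
The epoch ends after exactly $W$ slots. Unused frames are idle.
\end{algorithm}

The next lemma shows that an epoch serves almost as much weight as a controller who knows $P$. Let $F_l$ be the number of packets, data or dummy, that step 1 injects into tunnel $l$ by pacing during the epoch.

\begin{lemma}\label{lem:service}
All $M$ rounds fit into the epoch, and for every $y\in P$,
$$\sum_lw_lF_l\ge W\,(w\cdot y-\epsilon/4).$$
\end{lemma}
\begin{proof}
Consider the $M$ rounds without the time limit. Let $x^m$ be the vector tested in step 1 of round $m$, and let $J$ be the number of these tests that fail. Put $z=(1-2\alpha)y$. If round $m$ returns a nonempty $S$, Lemma \ref{lem:search} gives
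$$\sum_{l\in S}(x^m_l-z_l)\ge(1-\alpha)c_e-(1-2\alpha)c_e\ge\alpha.$$
Also $\|\eta w-\mu\mathbf 1_S\|^2\le\eta^2n+\mu^2n=\eta^2n+\mu\alpha$, and clipping does not increase the distance to $z$. Thus in every round
\begin{align*}
\|x^{m+1}-z\|^2\le{}&\|x^m-z\|^2-2\eta\,w\cdot(z-x^m)\\
&+\eta^2n-\mu\alpha\mathbf 1\{S\ne\emptyset\}.
\end{align*}
We sum over $m$, using $\|z\|^2\le\Gamma^2\le\alpha\eta\Gamma M$ and $\eta n\le\alpha\Gamma$:
\begin{equation}
2\eta\sum_{m=1}^Mw\cdot(z-x^m)+\mu\alpha J\le2\alpha\eta\Gamma M. \label{eq:regret}
\end{equation}
Since $w\cdot x^m\le\Gamma$, this implies $\mu\alpha J\le3\eta\Gamma M$, that is, $n^2J\le\alpha M$. So the searches use at most $\lfloor\alpha M\rfloor$ frames, and the rounds fit.

Since $w\cdot y\le\Gamma$, (\ref{eq:regret}) also gives $\sum_mw\cdot x^m\ge M(w\cdot y-3\alpha\Gamma)$. A passing test injects at least $x_l^mT-1$ packets into tunnel $l$. Discarding the failed tests, and using $J\le\alpha M$ and $n\le\alpha\Gamma T$, we get
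\begin{align*}
\sum_lw_lF_l&\ge T\sum_mw\cdot x^m-J\Gamma T-nM\\
&\ge MT(w\cdot y-5\alpha\Gamma).
\end{align*}
Finally, $W\ge MT\ge W/(1+\alpha)^2\ge(1-2\alpha)W$. The last expression is therefore at least $W(w\cdot y-7\alpha\Gamma)$, and $7\alpha\Gamma\le\epsilon/4$.
\end{proof}

\subsection{Stability}

Let $A_i^k(j)$ be the number of external arrivals to queue $(i,k)$ in epoch $j=0,1,\dots$. We measure how far they exceed a feasible load by the \emph{excess}
$$E_j=\min_{\lambda\in\Lambda_\epsilon}\sum_{i,k}\left[A_i^k(j)-\lambda_i^kW\right]^+.$$
The minimizer may change arbitrarily from epoch to epoch. We feed the excess into a single queue,
\begin{equation}
R_0=Z(0),\qquad R_{j+1}=[R_j-\epsilon W/2]^++E_j. \label{eq:R}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the underlay is weakly stable, signaling is available, and $T$ satisfies (\ref{eq:T}). Under TARP, for every arrival sequence, at most $\delta T$ packets are ever in flight and
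\begin{equation}
Z(jW)\le(N/2+1)V+R_j\quad\text{for all }j, \label{eq:main}
\end{equation}
where $V=O(n^3\Gamma^8T/\epsilon^5)$. In particular:
\begin{enumerate}
\item[(a)] If $E_j\le\epsilon W/2$ for all $j$, then $Z(t)\le Z(0)+(N/2+2)V$ for all $t$.
\item[(b)] Let the arrivals be i.i.d.\ over slots with mean in $\Lambda_\epsilon$, and let $\sigma<\infty$ be the sum of their per-slot standard deviations. If $W\ge16\sigma^2/\epsilon^2$, then
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E Z(s)\le(N/2+2)V.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The bound on the packets in flight was shown in Section IV-A, and the order of $V$ follows from the definitions.

Let $\psi(q)$ equal $0$ for $q\le0$, $q^2/(2V)$ for $0\le q\le V$, and $q-V/2$ for $q\ge V$. This function is convex, nondecreasing and $1$-Lipschitz, and $\psi'$ is $1/V$-Lipschitz. Hence, for $q,a,o\ge0$,
\begin{equation}
\psi([q-o]^++a)\le\psi(q)+\psi'(q)(a-o)+\frac{a^2+o^2}{2V}. \label{eq:psi}
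\end{equation}
Let $\Phi_j=\sum_{i,k}\psi(Q_i^k(jW))$. In epoch $j$ we have $g_i^k=\psi'(Q_i^k(jW))$.

Fix $j$, and let $\lambda$ attain $E_j$. Let $O_i^k$ be the sum of $F_l$ over the tunnels leaving $i$ with $k(l)=k$ and $w_l>0$. Define $I_i^k$ likewise for the tunnels entering $i$. The underlay is empty at both ends of the epoch, so
$$Q_i^k((j+1)W)\le[Q_i^k(jW)-O_i^k]^++I_i^k+A_i^k(j).$$
Moreover, $\sum O_i^k\le\Gamma W$, $\sum(I_i^k+\lambda_i^kW)\le2\Gamma W$, and $\sum g_i^k(O_i^k-I_i^k)=\sum_lw_lF_l$. We apply (\ref{eq:psi}) with $a=I_i^k+\lambda_i^kW$, and use the Lipschitz property for the remaining arrivals:
$$\Phi_{j+1}\le\Phi_j+Wg\cdot\lambda-\sum_lw_lF_l+\frac{5\Gamma^2W^2}{2V}+E_j.$$

Take flows $f$ satisfying (\ref{eq:flow}) for $\lambda+\epsilon\mathbf 1$, with $y=(\sum_kf_l^k)_l\in P$. Then
$$w\cdot y\ge\sum_{l,k}f_l^k(g^k_{l^-}-g^k_{l^+})\ge g\cdot\lambda+\epsilon\sum_{i,k}g_i^k.$$
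Lemma \ref{lem:service} and the choice of $V$ now give
$$\Phi_{j+1}\le\Phi_j-\epsilon W\sum_{i,k}g_i^k+\epsilon W/2+E_j.$$

If $\Phi_j\ge V/2$, then $\sum g_i^k\ge1$. Indeed, either some $g_i^k$ equals $1$, or all queues are below $V$ and $\Phi_j\le(V/2)\sum g_i^k$. If $\Phi_j<V/2$, then $\Phi_{j+1}\le V+E_j$. In both cases
$$\Phi_{j+1}\le\max(\Phi_j-\epsilon W/2,\,V)+E_j.$$
By induction, $\Phi_j\le V+R_j$. Since $q\le\psi(q)+V/2$, this proves (\ref{eq:main}).

In case (a), $R_j\le Z(0)+\epsilon W/2$, and at most $\Gamma W+\epsilon W/2$ packets arrive within an epoch. The claim follows because $(\Gamma+\epsilon)W\le V$.

In case (b), the $E_j$ are i.i.d. Using the true mean in the definition of $E_j$, Minkowski's inequality gives $\mathbb EE_j^2\le\sigma^2W\le(\epsilon W/4)^2$. Squaring (\ref{eq:R}) then yields
$$\mathbb ER_{j+1}^2\le\mathbb ER_j^2-\frac{\epsilon W}{2}\,\mathbb ER_j+\frac{5\epsilon^2W^2}{16}.$$
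So the upper limit of the averages of $\mathbb ER_j$ is at most $\epsilon W$. The arrivals within an epoch add at most $\Gamma W$ in expectation, which proves (b).
\end{proof}

For a universally stable underlay, Lemma \ref{lem:weak} shows that (\ref{eq:T}) can be met with $T=O(n^2d\,\Gamma\,(B(\delta,n)+n)/\epsilon)$. The constant in (\ref{eq:main}) is then within a polynomial factor of the underlay's own bound at slack $\delta$.

\section{Unknown Parameters}

TARP needs the slack $\epsilon$ and a large enough $T$. We now let the backlog determine $T$, and we find $\epsilon$ by trial.

The nodes can announce their backlogs by taking turns and sending one binary digit per run of the signaling procedure. They use a self-delimiting code in which silence stands for zero. Time is divided into \emph{stages}. Let $Z$ be the backlog at the start of a stage, and let $u=\lceil(Z+2)^{1/14}\rceil$. The stage has $u$ \emph{blocks}, each with two parts.
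\begin{enumerate}
\item For $D$ slots, the nodes announce their backlogs at the start of the block. In the first block this reveals $Z$. In later blocks each announced value is capped at $2Z$. Hence $D=O(\log(Z+2))$ can be fixed as a function of $Z$.
\item For $u^6$ slots, the nodes run as many complete epochs of TARP as fit, with $T=u^4$ and $\epsilon=1/a$. They stay idle if $T<4n^2d/\delta$.
\end{enumerate}
Each stage starts with $a=1$. Whenever an announcement shows that the preceding block of the stage did not reduce the backlog by at least $u^6/(4a)$, the nodes increase $a$ by one.

\begin{theorem}\label{thm:free}
If signaling is available, this policy is throughput optimal on every weakly stable underlay. In particular, it is throughput optimal on every universally stable underlay and every FIFO underlay.
\end{theorem}
\begin{proof}
Fix i.i.d.\ arrivals of finite variance, and an integer $a_*$ such that their mean lies in $\Lambda_{1/a_*}$. Constants may depend on the network, the arrival law and $a_*$. Condition on the past at the start of a stage, and suppose that $Z$ is large. The stage has length $L=u(u^6+D)=O(\sqrt Z)$. For $\epsilon=1/a_*$, condition (\ref{eq:T}) holds, and $W$ and $V$ are of order $u^4$.

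For each block, consider the epochs that it would contain if $a=a_*$. Let $X$ be the sum of their excesses and of the arrivals in the other slots of the block. Then
$$\mathbb EX\le\sigma u^6/\sqrt W+\Gamma(W+D)=O(u^4).$$
Call the stage \emph{typical} if every block has $X\le u^6/(8a_*)$ and at most $2\Gamma u^6$ arrivals. By the inequalities of Markov and Chebyshev, this has probability $1-O(1/u)$.

In a typical stage the backlog stays between $Z/2$ and $2Z$, so the announcements are exact. Consider a block with $a=a_*$. Since $Z/2>u^6$, the positive part in (\ref{eq:R}) has no effect during this block. By (\ref{eq:main}), the block changes the backlog by at most
$$(N/2+1)V-\frac{u^6-W}{2a_*}+\frac{u^6}{8a_*}\le-\frac{u^6}{4a_*}.$$
So $a$ never exceeds $a_*$. Thus all but at most $a_*$ blocks reduce the backlog by at least $u^6/(4a_*)$, and the others add at most $2\Gamma u^6$ each. For large $Z$ the net change is at most $-u^7/(8a_*)$.

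Let $Z'$ be the backlog at the end of the stage. We have $\mathbb E(Z'-Z)^2=O(L^2)$. By the Cauchy--Schwarz inequality, atypical stages contribute $o(L)$ to $\mathbb E(Z'-Z)$. Since $L=o(Z)$, there are constants $\kappa,C>0$ with
$$\mathbb E[Z'^2-Z^2]\le-\kappa ZL+C.$$
Enlarging $C$ makes this valid for all $Z$.

The expected sum of the packet counts over the slots of a stage, including dummy packets, is at most $L(Z+\Gamma L+u^4+n)\le2ZL+C'$ for a constant $C'$. The first $t$ slots lie within the first $t$ stages. Summing the drift inequality over these stages bounds the expected sum over the first $t$ slots by $2(Z(0)^2+Ct)/\kappa+C't$. This is strong stability.
\end{proof}

\section{Obtaining the Alarm}

\subsection{Two implementations}

Suppose first that the overlay graph is connected when directions are ignored. Each alarmed node then informs the other ends of its tunnels, and the alarm reaches every node within $n$ slots. In this case Theorems \ref{thm:main} and \ref{thm:free} need no support from the underlay.

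Suppose instead that each node sees the prices of its outgoing tunnels in every slot, as OORP does. We divide the signaling period into $2n$ steps of $2nd$ slots. At the start of a step, every newly alarmed node informs the other ends of its tunnels and sends one dummy packet into each outgoing tunnel. A node that sees a positive price becomes alarmed too.

If no node has raised an alarm, all prices remain zero. Otherwise each dummy packet is delivered within its step, and it is counted in every underlay queue on its path. Call two overlay nodes adjacent if they are the ends of a tunnel, or the first nodes of two tunnels that share a link. The alarm advances by one adjacency per step. There are at most $2n$ tunnel endpoints, so it reaches its whole connected component.

Different components share no link or tunnel, and so they are separate networks. Within one component, the other tunnels act as if their rates and weights were zero, and the other nodes announce zero. Hence Theorems \ref{thm:main} and \ref{thm:free} apply to each component.

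\subsection{Acknowledgments alone are not enough}

Call a policy \emph{local} if each node observes only its own arrivals, the packets it receives, and arbitrary messages from the other ends of its tunnels, including delivery times. We allow the nodes to know the whole topology, the forwarding rule and their own arrival rates. They may also share a clock and random bits.

\begin{theorem}\label{thm:lower}
For every $h\ge1$ there is an acyclic network with an NTS underlay, unit capacities and a disconnected overlay of $n=(h+1)2^h$ tunnels such that the following holds. For every local policy and every $\rho\in(2/(h+2),1)$, there are Poisson arrivals with rates in $\rho\Lambda$ for which $\limsup_t\mathbb EZ(t)/t>0$.
\end{theorem}
\begin{proof}
Take $2^h$ disjoint underlay links. The interval of depth $0$ is the set of all these links. The intervals of depth $a+1\le h$ are the halves of those of depth $a$. Each interval $I$ has its own source, destination and commodity. If $I$ has depth $a$, then for each $e\in I$ it has a tunnel consisting of $a+1$ private links, the link $e$, and one more private link.

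NTS favors the packet that has crossed the fewest links. So a packet of $I$ is never delayed by one from a deeper interval. By induction on the depth, the law of the evolution of commodity $I$ depends only on the arrival rates of $I$ and of the intervals containing it.

For a chain $I_0\supset\dots\supset I_h$, give rate $\rho|I_a|/2$ to $I_a$ for $a<h$, rate $\rho$ to $I_h$, and rate $0$ to all other intervals. This vector lies in $\rho\Lambda$: spread commodity $I_a$ evenly over $I_a\setminus I_{a+1}$, and leave the last link to $I_h$.

Suppose that $\mathbb EZ(t)=o(t)$ for every chain. We construct a chain one interval at a time. Once $I_0,\dots,I_a$ are chosen, the laws of these commodities are fixed. Pass to a further subsequence of times $t$ along which, for every $e$, the expected number of packets of $I_a$ that have crossed $e$, divided by $t$, converges. Call the limits the loads of $I_a$. They sum to at least its arrival rate. So for $a<h$, commodity $I_a$ raises the average load on the links of $I_a$ by at least $\rho/2$. Let $I_{a+1}$ be the half with the larger total load from $I_0,\dots,I_a$.

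After $I_h$ is added, its link has load at least $\rho(h/2+1)>1$. This exceeds its capacity.
\end{proof}

The backlog can fall by only a bounded amount per slot, so this conclusion rules out strong stability.

\section{Conclusion}

The sum of the actual queue-lengths is not a safe tunnel price, even under universally stable forwarding. Pass/fail tests of entire rate vectors do suffice. Together with a shared alarm, they give throughput optimal routing over any weakly stable underlay with unknown fixed routes and capacities. Our backlog bound is a polynomial of high degree, and the policy spends capacity on dummy packets. Reducing these costs and allowing background traffic in the underlay remain open.

\appendices

\section{Proof of Theorem \ref{thm:oorp}}

\subsection{The network}

Let $K=\lceil1000/\lambda\rceil\ge2000$. There are two symmetric sides, $A$ and $B$. Side $A$ has a \emph{chain}, which is a path with links
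$$r_{A,1},\dots,r_{A,K},\ p_{A,1},\dots,p_{A,K}$$
in this order. It also has a link $m_A$ that leads to the start of chain $B$, and $K$ commodities $(A,i)$. Each commodity has its own source and destination, joined by two tunnels:
\begin{itemize}
\item The \emph{short} tunnel consists of an access link, $p_{A,i}$, and an exit link.
\item The \emph{long} tunnel consists of an access link, $r_{A,i}$, a connector link, $m_A$, all of chain $B$, and an exit link.
\end{itemize}
These tunnels have separate access, connector and exit links, and all their links have capacity $1$. A connector or exit link is fed by a single link, so it never holds more than one packet. The short tunnels are link-disjoint, so rate $1$ at every source is feasible. The underlay uses LIS: it favors the packet injected earliest, with arbitrary ties. We call a packet short or long after its tunnel.

Let $x\ge100K^2$ be an integer. A state is \emph{$(A,x)$-ready} if:
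\begin{enumerate}
\item[(R1)] Each $r_{A,i}$ holds at least $x$ packets, all of commodity $(A,i)$. Each commodity of $A$ has at most $4x$ packets in the network.
\item[(R2)] Side $B$ has at most $x$ long packets, and all of them have crossed $r_{A,K}$.
\item[(R3)] Each $r_{B,i}$ holds at most one packet. Source $(B,i)$ and link $p_{B,i}$ together hold at most five.
\end{enumerate}

To start the process, we add for each $i$ an overlay node that has no arrivals and initially holds $x_0$ packets of commodity $(A,i)$. Its only tunnel starts with a link of capacity $x_0$ and follows the long tunnel of $(A,i)$ from $r_{A,i}$ on. Its packets count as long. All other queues start empty. OORP injects all these packets in slot $0$, so the state at time $1$ is $(A,x_0)$-ready.

\subsection{One phase}

Suppose that the state is $(A,x)$-ready, and shift time so that this is time $0$. Packets injected before time $0$ are \emph{old}. Assume that:
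\begin{enumerate}
\item[(G1)] Each source of $A$ receives at most $26x$ packets in the slots $[7x,50x)$.
\item[(G2)] For every $t\ge Kx$, each source of $B$ receives between $0.99\lambda t$ and $1.01\lambda t$ packets in the slots $[0,t)$.
\end{enumerate}
By Chernoff bounds, these fail with probability at most $Ce^{-cx}$, where $C,c>0$ depend only on $\lambda$. We show that the state becomes $(B,x')$-ready for some $x'\ge300x$.

\emph{Step 1: A stream forms.} Let $t_1=\lceil5x/(K-1)\rceil+1$. Then $K+2\le t_1\le x/100$ and $Kt_1\le6x$. Before time $t_1$, each long tunnel of $B$ has price at least $K(x-t_1)$, while its source holds at most $5+t_1$ packets. So $B$ injects no long packet in the slots $[0,t_1)$.

Every $r_{A,i}$ transmits an old packet in each of the slots $[0,x)$. Hence $m_A$ holds at least $(K-1)(t-1)$ old packets for $2\le t\le x+1$, and at least $54x$ of them for $x+1\le t\le50x$. A source of $A$ holds at most $4x+t$ packets. So $A$ injects no long packet in the slots $[t_1,50x]$.

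The \emph{stream} consists of the long packets of $A$ that are present at time $0$ or injected in $[0,t_1)$. All but at most $6x$ of them are old, and they have priority over every new long packet of $B$. Each $r_{A,i}$ serves its at most $4x+t_1$ stream packets without interruption, so all have reached $m_A$ by time $5x$. Thus $m_A$ transmits a stream packet in every slot from $2$ to some last slot $\tau-1$, where
$$Kx\le\tau\le4Kx+6x+2.$$
In particular, $\lambda\tau\ge1000x$.

The stream crosses the links $r_{B,i}$ without waiting. It occupies $r_{B,i}$ in all slots from $2+i$ to $\tau-1+i$. Therefore no new long packet of $B$ crosses $r_{B,i}$ before slot $\tau+i$, and none reaches $p_{A,1}$ by time $\tau+K$. We end the phase at time $\tau+K$, when the whole stream has crossed $r_{B,K}$.

\emph{Step 2: Side $A$ empties.} At most $4x$ old short packets and $x$ old long packets use $p_{A,i}$, and the short ones are all there at time $0$. So the old short packets leave by time $5x$. The packets in (R2) then have top priority and are delivered by time $7x$.

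From time $7x$ on, let $Y(t)$ be the total backlog of source $(A,i)$ and link $p_{A,i}$. If $Y(t)\ge4$, then $p_{A,i}$ is nonempty at time $t+1$. This is clear if it holds at least two packets. Otherwise the source holds at least three and the short price is at most two, so a short packet is injected.

Now $Y(7x)\le11x$. If $Y\ge4$ throughout $[7x,50x)$, the link would transmit at least $43x-1$ packets in these slots, whereas (G1) makes only $37x$ available. So $Y\le3$ at some time in this interval. Further, $Y$ can increase in slot $t$ only if $p_{A,i}$ is empty at time $t$, which requires $Y(t-1)\le3$. It increases by at most one per slot. Hence $Y\le5$ on $[50x,\tau+K]$.

Throughout $[50x,\tau+K]$, the last $K$ stream packets are in $m_A$ or in chain $B$. The long prices of $A$ are thus at least $K>5$, and $A$ injects no further long packet in this phase.

\emph{Step 3: Side $B$ fills.} Link $p_{B,i}$ starts with at most five old packets. It receives at most one old packet per slot, and transmits one whenever it has one. So it never holds more than five. At time $\tau$, at most $6K$ old packets are therefore in chain $B$. It follows that each $p_{B,i}$ transmits at least $\tau-2-6x-6K\ge\tau-7x$ stream packets in the slots $[0,\tau)$, and hence at most $7x$ short packets.

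Let $q(t)$, $r(t)$ and $p(t)$ count the packets of commodity $(B,i)$ at its source, at $r_{B,i}$ and at $p_{B,i}$. By Step 1, $r$ is nondecreasing on $[0,\tau]$. By (G2),
\begin{equation}
q(\tau)+r(\tau)+p(\tau)\ge0.99\lambda\tau-7x\ge0.98\lambda\tau. \label{eq:fill}
\end{equation}

On $[50x,\tau]$, Step 2 bounds the long price of $(B,i)$ by $r+5K+1$. Whenever $q-r>5K+1$, a long packet is injected and $q-r$ falls by at least one. In any other slot it rises by at most one. Since $q(50x)\le50x+5$, we get $q\le r+5K+2\le r+x$ on $[101x,\tau]$.

Thus $q\le U$ on $[0,\tau]$, where $U=\max(102x,\,r(\tau)+x)$. A short packet is injected only if $p<q$, so also $p\le U$. Now (\ref{eq:fill}) gives $3U\ge0.98\lambda\tau\ge980x$. Hence $U=r(\tau)+x$, and $r(\tau)\ge0.32\lambda\tau$.

\emph{Step 4: The new state.} Put $x'=\lceil0.3\lambda\tau\rceil\ge300x$, and consider time $\tau+K$. Each $r_{B,i}$ holds only its own commodity, with at least $r(\tau)-K\ge x'$ packets. Each commodity of $B$ has at most $6+1.01\lambda(\tau+K)\le4x'$ packets. Side $A$ has at most $6K+6x\le x'$ long packets, all past $r_{B,K}$. Each $r_{A,i}$ was emptied in Step 1 and has since received at most one packet per slot, so it holds at most one. Finally, $Y\le5$ by Step 2. The state is $(B,x')$-ready.

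\subsection{Repeating the phase}

The phases begin at stopping times, and their levels $x$ grow by a factor of at least $300$. Choose $x_0\ge100K^2$ so that $\sum_{j\ge0}C\exp(-c\,300^jx_0)\le1/2$. Then with probability at least $1/2$ every phase proceeds as described.

In a phase of level $x$, at least $x$ stream packets remain until time $\tau-x$. After that the backlog is at least $Kx'-2K(x+K)\ge x$, because at most $2K$ packets arrive per slot. The phase lasts at most $5Kx$ slots, so it ends by time $6Kx$ on the original clock. Hence $Z(t)\ge t/(6K)$ for all $t$. \hfill$\qed$

\section{Weak Stability of FIFO}

We use the following theorem of Bramson \cite{bramson}. Consider the fluid model of an open multiclass FIFO network in which the service rate depends only on the station and every station has load below $1$. Then there is a time by which every solution with total initial mass at most $1$ has become empty, and after which it stays empty. By rescaling, a solution that starts empty is always empty.

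Suppose that weak stability fails for some $\delta$ and $\theta$. Then there are $T_j\to\infty$ and vectors $x^j$ with $x^j(e)\le c_e-\delta$ for all $e$, such that pacing $x^j$ puts more than $\theta T_j$ packets in flight within $T_j$ slots. Continue each pacing forever, and divide time and packet counts by $T_j$. The cumulative arrivals $A_{l,e}$ and departures $D_{l,e}$ of tunnel $l$ at link $e$ have uniformly bounded increments per slot. Along a subsequence, $x^j\to x$ and the scaled processes converge uniformly on compact sets to Lipschitz functions.

In the limit, fluid enters tunnel $l$ at rate $x_l$, and its departures from one link are its arrivals at the next. Link $e$ works at rate $c_e$ whenever $Q_e>0$. Before scaling, FIFO service gives
$$D_{l,e}\big(t+Q_e(t)/c_e\big)=A_{l,e}(t)+O(1),$$
so the limit satisfies this equation without the error term. After we delete the tunnels with $x_l=0$, which carry no fluid, these are the equations of the fluid model above, with loads $x(e)/c_e<1$. The limit starts empty but has mass at least $\theta$ at some time in $[0,1]$. This contradicts Bramson's theorem. \hfill$\qed$

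\end{document}
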